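# The Invariant Capacity of Projection Heads: Normalization, Depth, and Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A projection head that collapses $m$-dimensional augmentation orbits in a $d$-dimensional representation space is usually pictured as keeping the other $d-m$ dimensions. We ask how many it can keep. For a compact connected group of linear augmentations, we prove that an exactly invariant GELU or Swish MLP with $L$ LayerNorm layers keeps at most $L$ more dimensions than the best invariant linear head, whatever its width and its number of activation layers. The bound is attained until the quadratic invariants run out. Skip connections around the normalizations remove it: for hue rotation on $n$ pixels, five residual normalizations keep all $d-1$ dimensions, while a sequential head needs exactly $2n-1$. We also determine the capacity of attention-based and gated heads. The upper bounds hold for all weights and assume neither identifiability nor layerwise equivariance. Finally, we give a version for approximate invariance, and find the sharp trade-off between orbit compression and weight norm for bias-free two-layer heads in the plane.

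## 1 Introduction

Self-supervised learning (SSL) trains a backbone together with a small projection head, and asks the head to give the same output on all augmented views of an input. Chaudhry (2026) describes this geometrically. The views form an orbit in the representation space, the head induces a pullback metric, and invariance makes that metric vanish along the orbit. In this picture a sufficiently expressive nonlinear head removes the $m$ nuisance dimensions and preserves the $d-m$ others. The same paper observes experimentally that deeper heads compress orbits more strongly.

Only the first half of the picture has been proved: an invariant head loses *at least* $m$ dimensions. Can a finite head lose *only* those? Consider hue rotation. An ideal head forgets the overall hue of an image but remembers how saturated each pixel is and how the hues of different pixels relate. A linear head can be invariant only by discarding all color. Universal approximation does not say where a given architecture lies between these two, since it produces approximate invariants and lets the size and the weights grow.

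We show that the answer depends on a part of the head that is rarely counted toward its expressivity. In a standard MLP head, each LayerNorm adds at most one dimension to what a linear head keeps. Width, activation layers and BatchNorm with fixed statistics add nothing to this bound. The count is sharp, and it fails by an unbounded margin once skip connections bypass the normalizations. Behind it is a structure theorem: the Jacobian of any invariant network is controlled by a copy of that network in which every activation is linear and every attention pattern is constant. The same theorem shows that attention without normalization keeps only quadratic invariants at any depth, and that $L$ gated layers keep the invariants of degree at most $2^L$.

### 1.1 Related Work

The nonlinear projection head was popularized by Chen et al. (2020). Its output is known to be of low rank (Jing et al., 2022) and to transfer worse than the backbone (Bordes et al., 2023). Proposition 5.2 and Theorem 5.3 of Chaudhry (2026) derive a loss of rank from invariance for arbitrary smooth heads. We keep that invariance hypothesis and add the architecture, which usually forces a much larger loss.

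The closest rigidity results come from equivariant networks. Pacini et al. (2024) show that a compact connected group acts trivially on the hidden layers of a layerwise equivariant network with pointwise activations. Finzi et al. (2021) exhibit limitations of layerwise equivariant gated nonlinearities. Shahverdi et al. (2026) prove that end-to-end equivariance implies layerwise equivariance for identifiable parameters. Combined with the identifiability theorem of Vlačić and Bölcskei (2021), these results give our baseline case $L=0$ for tanh MLPs. They do not count normalizations, and Shahverdi et al. list identifiability of deep softmax attention as open.

On the constructive side, exact invariance is usually obtained by inserting polynomial layers (Yarotsky, 2022; Michaeli et al., 2023). Ni et al. (2024, 2026) study LayerNorm as a nonlinearity for classification and approximation. We know of no earlier bound on the exact invariants that a given number of normalizations can produce. The ranks of low-degree invariants that appear below also govern the sample complexity of orbit recovery (Bandeira et al., 2023).

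Our tools have several sources. Treating gates as separate variables goes back at least to Fiat et al. (2019). We justify it here through the functional transcendence theorem of Ax (1971). We extend that theorem to the Gaussian distribution function by Ax's own method, using connection forms in the spirit of Blázquez-Sanz et al. (2021). The proof of our weight-norm bound is modeled on the power sum method (Turán, 1984). Weight explosion near the boundary of a network class was studied qualitatively by Petersen et al. (2021).

## 2 Problem Setup and Notation

Let $\mathcal Z=\mathbb R^d$ be the representation space and $h:\mathcal Z\to\mathbb R^k$ a head, with Jacobian $J_h$ and pullback metric $G(z)=J_h(z)^\top J_h(z)$. The augmentations form a nontrivial compact connected group $\mathcal T\subseteq SO(d)$. The orbit of $z$ has tangent space $\mathcal V_{\rm aug}(z)$, and $m$ is the largest dimension of an orbit. Averages over the Haar probability measure are written

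$$\bar F(z)=\int_{\mathcal T}F(tz)\,dt,\qquad \Pi z=\int_{\mathcal T}tz\,dt .$$

A function $F$ is *invariant* if $F(tz)=F(z)$ for all $t$ and $z$. Our heads are real-analytic, so $h$ is invariant as soon as $J_h(z)\mathcal V_{\rm aug}(z)=0$ on a set of positive measure.

**Definition 2.1 (Invariant Capacity).** The capacity of a class of heads is the largest value of $\operatorname{rank}G(z)$ over all invariant heads in the class and all $z$.

Let $\tau_D$ be the capacity of the polynomial maps of degree at most $D$. Then $\tau_1=\operatorname{rank}\Pi$ is the capacity of linear heads. Every capacity is at most $d-m$. Finitely many homogeneous invariant polynomials separate the orbits of a compact group, so $\tau_D=d-m$ for large $D$.

### 2.1 Motivating Intuition: Rotations of the Plane

For $\mathcal T=SO(2)$ acting on $\mathbb R^2$ we have $\tau_1=0$ and $d-m=1$, and the quantity to keep is the radius. With $\sigma=\mathrm{GELU}$, the head $\delta^{-2}\sum_{i,\pm}\sigma(\pm\delta z_i)$ tends to a multiple of $\|z\|^2$ as $\delta\to0$, but its weights diverge on the way. By contrast, put

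$$\mathsf N(x)=\frac{x}{\sqrt{1+\|x\|^2}} .$$

RMSNorm and LayerNorm, with any positive stabilizing constant, are $\mathsf N$ composed with affine maps on both sides. The last coordinate of $\mathsf N(z,1)$ is $(2+\|z\|^2)^{-1/2}$, so one normalization keeps the radius exactly.

### 2.2 Classes of Heads

A *plain block* is any finite feedforward network made of affine maps and GELU, Swish, sigmoid or tanh units. It may have any width and depth, and it may contain skip connections. We study four classes. In the last one, $\sigma$ is GELU or Swish.

- A **sequential head** with $L$ normalizations is $\Psi_L\circ\mathsf N\circ\Psi_{L-1}\circ\cdots\circ\mathsf N\circ\Psi_0$, where the $\Psi_l$ are plain blocks. The usual stack of Linear–LayerNorm–GELU layers is an example.
- A **residual head** consists of an affine embedding, blocks $x\mapsto x+W'\mathsf N(Wx+b)+b'$, and an affine readout.
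- An **attention-based head** combines plain blocks with softmax attention units whose queries, keys and values are affine in earlier features. It has no normalization.
- A **gated head** with $L$ product layers combines plain blocks with $L$ layers $x\mapsto\sigma(Wx+b)\odot(W'x+b')$.

**Theoretical assumptions (informal).** The augmentations act linearly on the input of the network under study, and the network has finitely many units. No condition is placed on the weights or on how they were trained. Appendix A discusses these assumptions.

## 3 Normalization and Rank

### 3.1 Sequential Heads: One Dimension per Normalization

A normalization computes a single new number, the norm of its input. It then multiplies every coordinate by a function of that number, and later activations can recombine the results in many ways. Our main theorem says that under invariance none of this recombination adds rank.

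**Theorem 3.1 (Normalization Law).** *Every invariant sequential head with $L$ normalizations satisfies*

$$\operatorname{rank}G(z)\le\tau_1+L\qquad\text{for all }z .$$

*Conversely, rank $\min(\tau_1+L,\tau_2)$ is attained by an invariant head with $L$ Linear–LayerNorm–GELU (or Swish) layers and an affine readout. Hence the capacity is exactly $\tau_1+L$ for $L\le\tau_2-\tau_1$. If $\tau_2=d-m$, it is exactly $\min(\tau_1+L,d-m)$ for every $L$.*

Exact invariance therefore forces dimensional collapse for purely architectural reasons. If the group fixes no nonzero vector, an invariant head with two LayerNorms has rank at most two, however large $d$ and the hidden widths are.

Losses based on cosine similarity only ask that the direction of $h$ be invariant. For GELU heads, this freedom at most doubles the gain.

**Proposition 3.2 (Cosine Losses).** *Let $h$ be a sequential head with $L$ normalizations whose activations are all GELU. Suppose $h(tz)$ and $h(z)$ are collinear for all $t$ and $z$. Then the Jacobian of $h/\|h\|$ has rank at most $\tau_1+2L$ wherever $h\ne0$.*

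### 3.2 Skip Connections Remove the Barrier

In a sequential head, all features of a layer share one denominator. A skip connection lets features with different denominators meet, and this is enough to multiply exactly.

**Theorem 3.3 (Exact Quotients).** *For every $\mathcal T$ there is a residual head $h$ such that $h(z)=h(z')$ if and only if $z$ and $z'$ lie on the same orbit. In particular, residual heads have capacity $d-m$. For hue rotation on $n$ pixels, that is, for $(y,c)\mapsto(y,e^{i\xi}c)$ on $\mathbb R^n\times\mathbb C^n$, five residual blocks attain rank $d-1$. A sequential head attains that rank with $2n-1$ normalizations and no fewer.*

## 4 Invariance via Frozen Gates

### 4.1 Activations Do Not Create Invariants

All four classes fit one description. A *network* is a finite list of functions on $\mathbb R^d$, called nodes. Each node is a coordinate, a constant, a sum or product of earlier nodes, the factor $(1+\|x\|^2)^{-1/2}$ for a vector $x$ of earlier nodes, or a *gate*. A gate is either Gaussian or logistic:

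$$\Phi(u)\qquad\text{or}\qquad\frac1{1+e^{u_1}+\dots+e^{u_n}} .$$

Here $\Phi$ is the standard normal distribution function, and the *arguments* $u,u_i$ are earlier nodes. GELU is $u\Phi(u)$, Swish is $u/(1+e^{-u})$, and every softmax weight is a logistic gate.

Let $g=(g_1,\dots,g_M)$ list the gates. Replacing them by free variables $\Gamma\in\mathbb R^M$ turns each node $F$ into a function $\hat F(z,\Gamma)$, with $F(z)=\hat F(z,g(z))$. We call $F_\Gamma=\hat F(\cdot,\Gamma)$ the *frozen* node. Freezing makes every plain block affine and leaves normalizations and products in place.

**Theorem 4.1 (Gate Freezing).** *For every network and every $z_0$ there is a $\Gamma\in\mathbb R^M$ such that, for every invariant node $F$:*

1. *the frozen node $F_\Gamma$ is invariant;*
2. *$\nabla F(z_0)$ lies in the span of $\nabla F_\Gamma(z_0)$ and the vectors $\nabla u_\Gamma(z_0)$, where $u$ runs over the invariant arguments of gates.*

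An invariant head may contain many gates that are not invariant. For example, the identity $\sigma(u)-\sigma(-u)=u$ carries a noninvariant feature through an activation layer to a later normalization. The proof shows that all such gates can be replaced by constants or by functions of their invariant arguments.

### 4.2 Attention and Gating

Without normalization, frozen nodes are polynomials, and their degree determines the capacity.

**Theorem 4.2 (Degree Hierarchy).** *Attention-based heads have capacity $\tau_2$, regardless of depth. Gated heads with $L$ product layers have capacity $\tau_{2^L}$. In each case, with $D=2$ or $D=2^L$, the Jacobian of an invariant head at $z$ annihilates every vector annihilated at $z$ by all invariant polynomials of degree at most $D$.*

Depth thus has three different effects. It buys nothing for attention, at most one dimension per layer for sequential normalization, and a doubling of the degree per layer for gating.

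**Remark 4.3 (ReLU).** Suppose ReLU units are allowed and $h$ is locally invariant on an open set. On a dense open subset, each ReLU locally equals either the identity or zero. Making these replacements gives a head covered by our results. The upper bounds of Theorems 3.1 and 4.2 therefore hold on that subset.

## 5 Approximate Invariance and Orbit Compression

Trained heads are only approximately invariant. Let $\mathbb B$ be the closed unit ball and put $\epsilon(h)=\|h-\bar h\|_{L^2(\mathbb B)}$. Up to a constant, $\epsilon(h)^2$ is the mean orbit spread of Chaudhry (2026) for inputs uniform on $\mathbb B$.

**Proposition 5.1 (Stability).** *Fix an architecture from a class of capacity $c$, and fix a bound on its weights. There are $C,\alpha>0$ such that the $(c+1)$-th largest eigenvalue of $G(z)$ is at most $C\epsilon(h)^\alpha$, for all such heads and all $z\in\mathbb B$.*

These constants are not explicit. In the setting of Section 2.1 we can find the exact trade-off. For a head with $h(0)=0$, let $S(h)=\|\bar h\|_{L^2(\mathbb B)}$ measure the signal that distinguishes orbits.

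**Theorem 5.2 (Price of Orbit Compression).** *Let $\mathcal T=SO(2)$ act on $\mathbb R^2$, let $\sigma$ be GELU or Swish, and let*

$$h(z)=\sum_{j=1}^n a_j\,\sigma(w_j\cdot z),\qquad\|w_j\|\le R,\qquad\sum_j|a_j|\le B .$$

*Then $S(h)^n\le C\,B^{n-1}\epsilon(h)$, where $C$ depends only on $n$, $R$ and $\sigma$. For every odd $n\ge3$, the reverse inequality holds, with another constant, along a family of such heads with $0<S(h)/B\to0$.*

For odd $n\ge 3$ and unit signal, the best compression ratio $S/\epsilon$ therefore grows like $B^{n-1}$. Width cannot raise the capacity, but it makes approximate invariance much cheaper.

## 6 Illustration of the Geometric Mechanisms

We evaluate the formulas for three circle actions, whose polynomial invariants are spanned by the monomials of total frequency zero.

- **Hue rotation** on $n$ pixels has $\tau_1=n$. The products $\bar c_1c_j$ give $\tau_2=3n-1$.
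- **Continuous shifts** of a signal with mean $c_0$ and harmonics $c_1,\dots,c_n$ have $\tau_1=1$. The power spectrum $|c_j|^2$ gives $\tau_2=n+1$, and the bispectrum terms $c_1c_{j-1}\bar c_j$ give $\tau_3=2n$.
- **Two frequencies** $1$ and $q\ge2$, acting on $\mathbb C^2$, have $\tau_1=0$ and $\tau_2=2$. The relative phase first appears in $c_1^q\bar c_2$, which has degree $q+1$.

| Class of heads | Hue | Shifts | Two frequencies |
|---|---|---|---|
| Linear, or plain of any depth | $n$ | $1$ | $0$ |
| Sequential, $L$ normalizations | $\min(n+L,3n-1)$ | $1+L$ for $L\le n$ | $L$ for $L\le2$ |
| Attention-based, any depth | $3n-1$ | $n+1$ | $2$ |
| Gated, $L\ge1$ product layers | $3n-1$ | $n+1$ if $L=1$, else $2n$ | $2$ if $2^L\le q$, else $3$ |
| Residual (equal to $d-m$) | $3n-1$ | $2n$ | $3$ |

For $32\times32$ images, a sequential network needs $2047$ LayerNorms to lose only the hue dimension. A transformer without normalization that is exactly invariant to continuous shifts depends only on the mean and the power spectrum, because its Jacobian annihilates every change of phase.

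## 7 Discussion and Conclusion

A head that collapses augmentation orbits exactly must usually collapse much more. How much is decided by its normalizations, its products and the way they are wired. The same limits hold for GELU, Swish and, away from its kinks, ReLU.

These results concern representability. They do not describe training dynamics, and they do not predict the compression ratios measured by Chaudhry (2026), whose heads are far from exactly invariant.

**Future work.** One range is left open in Theorem 3.1. When $\tau_2<d-m$ and $L>\tau_2-\tau_1$, we do not know whether a sequential head can keep an invariant that is not a function of the quadratic ones. We also do not know whether the factor $2$ in Proposition 3.2 is needed, or how the exponent in Proposition 5.1 depends on depth.

## A Discussion on Theoretical Assumptions

**Assumption 1 (Linear Augmentations).** A compact connected group acts linearly on the input of the network. After a change of basis, the action is orthogonal.

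This holds on the features of an equivariant backbone. It also holds in pixel space for linear hue rotation and for shifts of periodic band-limited signals. In that case the theorems apply to the backbone and the head together, provided their composition belongs to one of our classes. Crops and discrete flips are not covered.

**Assumption 2 (Analytic Layers).** The head is a network in the sense of Section 4.1.

LayerNorm and RMSNorm must therefore have a positive stabilizing constant, as they do in standard implementations. BatchNorm is taken with fixed statistics, which makes it affine. Softplus and the tanh approximation of GELU are not among our plain activations.

## B Proofs of Results

### B.1 Two Lemmas

The case $q=0$ of the first lemma is the theorem of Ax (1971).

**Lemma B.1 (Independence of Gates).** *Let $v_1,\dots,v_p,u_1,\dots,u_q$ be real-analytic functions on $\mathbb R^d$. Suppose the $v_k$ are linearly independent over $\mathbb Q$ modulo constants, the $u_j$ are nonconstant, and $u_i\ne\pm u_j$ for $i\ne j$. Then*

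$$\operatorname{trdeg}_{\mathbb C}\mathbb C\big(z,v,u,e^{v},\Phi(u)\big)\ge d+p+q .$$

*Proof.* **Setup.** Adding a function $-u_j^2/2$ to the list $v$, when this preserves independence, raises the right side by one and the left side by at most one. We may therefore assume that

$$-u_j^2/2=\sum_kn_{jk}v_k+\text{const},\qquad n_{jk}\in\mathbb Q .$$

Put $P_j=\Phi(u_j)$ and $E_j=\Phi'(u_j)$. The $E_j$ are algebraic over the field in the statement. Adjoin them and call the result $\mathbb F$.

Let $\mathbb M$ be the fraction field of the complex-valued real-analytic functions on $\mathbb R^d$. We work with Kähler differentials of $\mathbb M$ over $\mathbb C$. The $\mathbb M$-span of $\mathrm d\mathbb F$ has dimension $\operatorname{trdeg}_{\mathbb C}\mathbb F$, and it contains

$$\omega_k=\frac{\mathrm de^{v_k}}{e^{v_k}}-\mathrm dv_k,\qquad\theta_j=\frac{\mathrm dE_j}{E_j}+u_j\,\mathrm du_j=\sum_kn_{jk}\omega_k,\qquad\eta_j=\mathrm dP_j-E_j\,\mathrm du_j-P_j\theta_j .$$

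These forms vanish on the derivations $\partial_i=\partial/\partial z_i$, whereas $\mathrm dz_l(\partial_i)=\delta_{li}$. It therefore suffices to prove that the $\omega_k$ and $\eta_j$ are linearly independent over $\mathbb M$.

Direct calculation gives $\mathrm d\omega_k=0$ and $\mathrm d\eta_j=\theta_j\wedge\eta_j$. By Cartan's formula, the Lie derivatives along the $\partial_i$ kill all these forms. Apply the Lie derivatives to a shortest $\mathbb M$-linear relation in which one coefficient is $1$. This shows that its coefficients are constant. Hence a subfamily that is independent over $\mathbb C$ is independent over $\mathbb M$.

**The forms $\omega_k$.** We use Proposition 4 of Rosenlicht (1976): if $c_l\in\mathbb C$ are independent over $\mathbb Q$, and $y_l\in\mathbb M^\times$ and $f\in\mathbb M$ satisfy $\sum_lc_l\,\mathrm dy_l/y_l+\mathrm df=0$, then every $y_l$ is constant.

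Suppose $\sum_kb_k\omega_k=0$ with $b_k\in\mathbb C$. Write $b_k=\sum_lc_lm_{lk}$ with such $c_l$ and with integers $m_{lk}$. Then each $y_l=\exp\sum_km_{lk}v_k$ is constant. So all $m_{lk}$, and hence all $b_k$, vanish.

**A minimal relation.** Suppose that $\sum_{j\in J}c_j\eta_j=\beta$, where the $c_j$ are nonzero constants and $\beta\in\operatorname{span}_{\mathbb C}(\omega_k)$. Take $J$ nonempty and minimal, and say $1\in J$. Apply $\mathrm d$ to the relation, and subtract the wedge product of $\theta_1$ with the relation. This gives

$$\sum_{j\in J\setminus\{1\}}c_j(\theta_j-\theta_1)\wedge\eta_j+\theta_1\wedge\beta=0 .$$

By minimality, the $\omega_k$ and the $\eta_j$ with $j\in J\setminus\{1\}$ are independent. Hence $\theta_j=\theta_1$ for $j\in J$, and $\theta_1\wedge\beta=0$. Since $u_1$ is nonconstant, $\theta_1\ne0$, so $\beta=b\theta_1$ with $b\in\mathbb C$.

Write $u=u_1$. For $j\in J$, the equality $\theta_j=\theta_1$ says that $u_j^2-u^2$ is constant, and this constant is nonzero for $j\ne1$. Thus $E_j=\kappa_jE_1$ with constants $\kappa_j\ne0$. Put

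$$w=\sum_{j\in J}c_j\kappa_ju_j,\qquad Q=\Big(b+\sum_{j\in J}c_jP_j\Big)\Big/E_1 .$$

The relation becomes

$$\mathrm dQ=Q\,u\,\mathrm du+\mathrm dw .\tag{1}$$

**Counting poles.** The $u_j$ with $j\in J$ are algebraic over $\mathbb C(u)$. By (1), $\mathrm dQ$ is a multiple of $\mathrm du$, so $Q$ is algebraic over $\mathbb C(u)$ too. We may thus read (1) on the compact Riemann surface whose function field is generated by $Q$ and these $u_j$.

Where $u$ is finite, $u\,\mathrm du$ and $\mathrm dw$ are holomorphic. So $Q$ has no pole there, since $\mathrm dQ$ would have a pole of higher order than the right side.

At a pole of $u$ of order $e$, the form $u\,\mathrm du$ has a pole of order $2e+1$, and $\mathrm dw$ has one of order at most $e+1$. If $Q$ did not vanish there, $Qu\,\mathrm du$ would have a pole of higher order than both other terms of (1).

Hence $Q$ is holomorphic and has a zero, so $Q=0$. Then

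$$0=\mathrm dw=\Big(\sum_{j\in J}\frac{c_j\kappa_j}{u_j}\Big)u\,\mathrm du .$$

At a zero of $u$, only the term $j=1$ of the sum has a pole. This is a contradiction. ∎

**Lemma B.2 (Change of Denominator).** *Let $v$ be a vector-valued function with a positive coordinate $\rho$, and let $q$ be a positive definite quadratic form. Then $v/\sqrt{q(v)}$ is obtained from $v/\rho$ by one normalization between linear maps. It is also obtained by one Linear–LayerNorm–$\sigma$ layer followed by a linear map, where $\sigma$ is GELU or Swish.*

*Proof.* For large $\kappa$, the form $\kappa q(v)-\rho^2$ is positive definite, so it equals $\|Av\|^2$ with $A$ invertible. Then

$$\mathsf N(Av/\rho)=\frac{Av}{\sqrt{\rho^2+\|Av\|^2}}=\frac{Av}{\sqrt{\kappa q(v)}} .$$

For the second claim, a suitable multiple of the mean-zero vector $(x,-x)$ is sent by LayerNorm to a multiple of $(\mathsf N(x),-\mathsf N(x))$. The identity $\sigma(u)-\sigma(-u)=u$ then recovers $\mathsf N(x)$. ∎

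### B.2 Proof of Theorem 4.1 (Gate Freezing)

*Proof.* **Step 1: coordinates for the gates.** Let $\mathcal E$ be the $\mathbb Q$-span of the arguments of logistic gates, taken modulo constants. Choose a basis $a=(a_i)$ of its invariant part, and extend it by $b=(b_i)$ to a basis of $\mathcal E$. Among the nonconstant arguments of Gaussian gates, choose representatives up to sign. Call the invariant ones $c=(c_i)$ and the others $f=(f_i)$. Put

$$I=\big(e^a,\Phi(c)\big),\qquad Y=\big(e^b,\Phi(f)\big).$$

For a logistic argument $u$, the function $e^u$ is a positive constant times a monomial in $e^a,e^b$ with rational exponents. The exponents of $e^b$ all vanish exactly when $u$ is invariant. Also $\Phi(-u)=1-\Phi(u)$. These formulas express the gates as $g=\Lambda(I,Y)$. The map $\Lambda$ is real-analytic and algebraic on the connected domain where the exponential variables are positive and the Gaussian variables are real. Since $I$ is invariant, $g\circ t=\Lambda(I,Y\circ t)$.

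**Step 2: invariance becomes an identity in free variables.** We claim that for almost every $t\in\mathcal T$, the lists $(a,b,b\circ t)$ and $(c,f,f\circ t)$ satisfy the hypotheses of Lemma B.1. There are countably many possible violations, and each is an analytic condition on $t$. As $\mathcal T$ is connected, it suffices to show that none holds for every $t$.

A violation for the first list says that $\beta\circ t+\alpha$ is constant, where $\beta$ is a fixed nontrivial rational combination of the $b_i$ and $\alpha$ is a fixed function. If this held for every $t$, then $\beta\circ t-\beta$ would be constant. Evaluating at $z=0$ would make $\beta$ invariant, contrary to the choice of $b$. A violation for the second list equates some $f_i\circ t$ with a fixed function. If this held for every $t$, then $f_i$ would be invariant. This proves the claim.

Fix such a $t$. Every node is algebraic over $\mathbb C(z,g)$. Hence all functions in the two lists are algebraic over $\mathbb C(z,I,Y,Y\circ t)$. By Lemma B.1, the coordinates of $(z,I,Y,Y\circ t)$ are algebraically independent.

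Let $F$ be an invariant node, and consider

$$\Delta(z,\iota,y,y')=\hat F\big(z,\Lambda(\iota,y)\big)-\hat F\big(tz,\Lambda(\iota,y')\big).$$

This function is real-analytic and algebraic on a connected open set. It vanishes at $(z,I(z),Y(z),Y(tz))$ for every $z$. If it were not identically zero, it would satisfy an equation $\sum_jp_j\Delta^j=0$ with polynomial coefficients and $p_0\ne0$. Then $p_0(z,I,Y,Y\circ t)=0$, contradicting independence. So $\Delta\equiv0$. By continuity in $t$,

$$\hat F\big(z,\Lambda(\iota,y)\big)=\hat F\big(tz,\Lambda(\iota,y')\big)\qquad\text{for all }z,t,\iota,y,y'.\tag{2}$$

**Step 3: saturation.** Choose real numbers $\lambda_i$ that are independent over $\mathbb Q$. Let $y_s$ have exponential coordinates $e^{s\lambda_i}$ and fixed Gaussian coordinates. As $s\to\infty$, the monomial representing $e^u$ tends to $0$ or $\infty$ for every noninvariant logistic argument $u$. Therefore

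$$g^*(z)=\lim_{s\to\infty}\Lambda\big(I(z),y_s\big)$$

exists. For a Gaussian gate, $g_j^*=g_j$ if the argument is invariant, and $g_j^*$ is constant otherwise. For a logistic gate, $g_j^*$ is either identically zero or equal to $1/(1+\sum e^u)$, with the sum over its invariant arguments. In all cases, $g_j^*$ is a smooth function of the invariant arguments of $g_j$.

Put $\Gamma=g^*(z_0)$. Take $\iota=I(z_0)$ and $y=y'=y_s$ in (2), and let $s\to\infty$. This shows that $F_\Gamma$ is invariant, which is part 1.

Next take $t=1$, $\iota=I(z)$, $y=Y(z)$ and $y'=y_s$. In the limit, $F(z)=\hat F(z,g^*(z))$. Hence

$$\nabla F(z_0)=\nabla F_\Gamma(z_0)+\sum_j\partial_{\Gamma_j}\hat F(z_0,\Gamma)\,\nabla g_j^*(z_0).$$

Only gates that occur no later than $F$ contribute. For these, $\nabla g_j^*(z_0)$ is a combination of gradients of invariant arguments that precede $F$. Induction along the list of nodes proves part 2. ∎

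### B.3 Proof of Theorem 3.1 (Normalization Law)

*Proof.* **Upper bound.** Fix $z_0$ and freeze the gates as in Theorem 4.1. The outputs and gate arguments of each block $\Psi_l$ become affine functions of the input of that block.

We construct positive smooth functions $\rho_0=1,\rho_1,\dots,\rho_L$ such that the frozen inputs of $\Psi_l$ lie in $V_l/\rho_l$, where

$$V_l=\operatorname{span}(1,z_1,\dots,z_d,\rho_1,\dots,\rho_l).$$

This holds for $l=0$. Suppose it holds for $l$. The space $V_l/\rho_l$ contains the constants, so it also contains the frozen outputs and gate arguments of $\Psi_l$. Write the frozen output as $w/\rho_l$, with the coordinates of $w$ in $V_l$. Then

$$\mathsf N(w/\rho_l)=w/\rho_{l+1},\qquad\rho_{l+1}:=\sqrt{\rho_l^2+\|w\|^2},$$

which continues the induction.

Now let $\varphi=v/\rho_l$ be invariant, with $v\in V_l$. Averaging the identity $\varphi\rho_l=v$ over the group gives $\varphi=\bar v/\bar\rho_l$. The function $\bar v$ is a linear combination of $1$, the coordinates of $\Pi z$, and the $\bar\rho_i$. Hence $\nabla\varphi(z_0)$ lies in

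$$\Sigma=\operatorname{im}\Pi+\operatorname{span}\big(\nabla\bar\rho_1(z_0),\dots,\nabla\bar\rho_L(z_0)\big),$$

which has dimension at most $\tau_1+L$. By part 1 of Theorem 4.1, this applies to the frozen outputs of $h$ and to the frozen invariant gate arguments. By part 2, every row of $J_h(z_0)$ lies in $\Sigma$.

**Construction.** Positive definite invariant quadratic forms span all invariant quadratic forms, since one may add multiples of $\|z\|^2$. We can therefore choose such forms $Q_1,\dots,Q_L$, possibly with repetitions, so that $(\Pi z,Q_1,\dots,Q_L)$ has rank $\min(\tau_1+L,\tau_2)$ at some point.

Put $\rho_0=1$, $\rho_l=\sqrt{1+Q_l}$ and $v_l=(1,z,\rho_1,\dots,\rho_l)$. The vector $v_0/\rho_0$ is affine in $z$. For small $\mu>0$, the identity

$$\rho_{l+1}^2=1+Q_{l+1}(z)+\mu\sum_{i=1}^l\big(\rho_i^2-1-Q_i(z)\big)$$

expresses $\rho_{l+1}^2$ as a positive definite form in $v_l$. By Lemma B.2, one layer turns $v_l/\rho_l$ into $v_l/\rho_{l+1}$. Appending the constant $1$ gives $v_{l+1}/\rho_{l+1}$.

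After $L$ layers, read out $h=(1,\Pi z,\rho_1,\dots,\rho_L)/\rho_L$. This head is invariant. It determines $(\Pi z,Q_1,\dots,Q_L)$ smoothly and conversely, so it has the required rank. ∎

### B.4 Proof of Proposition 3.2 (Cosine Losses)

*Proof.* Fix $z_0$ with $h(z_0)\ne0$. There are no logistic gates, so in Step 3 of Appendix B.2 we may take $y_s=Y(z_0)$. Then $\Gamma=g(z_0)$. Define $V_L$ and $\Sigma$ as in Appendix B.3.

Apply the argument of Step 2 to the $2\times2$ minors that express collinearity. It shows that $\hat h(z,\Lambda(\iota,y))$ and $\hat h(tz,\Lambda(\iota,y'))$ are always collinear. In particular, $h(z)$ and $\hat h(z,g^*(z))$ are collinear. They agree at $z_0$, so they have the same direction nearby. By the chain rule, the Jacobian of $h/\|h\|$ at $z_0$ is that of $h_\Gamma/\|h_\Gamma\|$ plus a matrix whose rows are combinations of the $\nabla g_j^*(z_0)$. These rows lie in $\Sigma$, by Theorem 4.1 and Appendix B.3.

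Write $h_\Gamma=v/\rho_L$, and let $W\subseteq V_L$ be the span of the coordinates of $v$. Since $h_\Gamma(tz)$ and $h_\Gamma(z)$ are collinear,

$$w(tz)\,w'(z)=w(z)\,w'(tz)\qquad\text{for all }w,w'\in W.\tag{3}$$

If $\dim W\le L+1$, then $v/\|v\|$ takes values in a sphere of dimension at most $L$. The total rank is then at most $\dim\Sigma+L\le\tau_1+2L$.

Otherwise $W$ contains two linearly independent affine functions $A,A'$, and we may take $A$ nonconstant. By (3) and unique factorization, $A\circ t=\chi(t)A$ for a real scalar $\chi(t)$. A continuous real character of a compact connected group is trivial, so $A$ is invariant. By (3), every member of $W$ is invariant. Thus $v=\bar v$, and all rows of the Jacobian lie in $\Sigma$. ∎

### B.5 Proof of Theorem 3.3 (Exact Quotients)

*Proof.* Pad the residual stream with zeros, so that each block writes its result into fresh coordinates and earlier results stay available.

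**Division.** Let $U$ be an available function with $\|U\|=1$, and let $|a|<1$. For $0<\mu<1-a^2$, the form

$$q(s,x)=(s+ax_1)^2+\mu(\|x\|^2-s^2)$$

is positive definite. Indeed, its block in $(s,x_1)$ has positive diagonal and determinant $\mu(1-\mu-a^2)$. Since $q(1,U)=(1+aU_1)^2$, Lemma B.2 computes $(1,U)/(1+aU_1)$ in one block.

**Multiplication.** Take $a=1/2$ and write $U=(U_1,U_\perp)$. One division makes

$$U'=\frac{\big(U_1+a,\ \sqrt{1-a^2}\,U_\perp\big)}{1+aU_1}$$

available. This is again a unit vector, and $1-aU_1'=(1-a^2)/(1+aU_1)$. Now divide the unit vector $V=(U',U)/\sqrt2$ by $1-V_1/\sqrt2=1-aU_1'$. The result contains a nonzero multiple of $(1+aU_1)U$. Thus two blocks compute $U_1U$, and the same holds for any other coordinate of $U$.

**Invariants.** Put $\rho=\sqrt{1+\|z\|^2}$. By Lemma B.2, one block computes the unit vector $U=(1,z)/\rho$. Applying multiplication to the unit vectors $(U,U^{\otimes j})/\sqrt2$ produces all tensor powers of $U$. Let $P_1,\dots,P_s$ be homogeneous invariant polynomials that separate orbits. Then

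$$h(z)=\big(1/\rho,\ P_1(z/\rho),\dots,P_s(z/\rho)\big)$$

is an invariant residual head. It determines every $P_j(z)$ smoothly, so it separates orbits and attains rank $d-m$.

For hue rotation, multiply $U$ only by its two coordinates $\operatorname{Re}c_1/\rho$ and $\operatorname{Im}c_1/\rho$. This uses $1+2+2=5$ blocks and gives the invariant head $(1/\rho,\ y/\rho,\ \bar c_1c/\rho^2)$. Its rank is $3n-1$ wherever $c_1\ne0$. Since $\tau_1=n$ and $\tau_2=3n-1$, the claim about sequential heads follows from Theorem 3.1. ∎

### B.6 Proof of Theorem 4.2 (Degree Hierarchy)

*Proof.* In a frozen attention-based head, the attention weights are constant. All features are therefore affine in $z$, and all gate arguments have degree at most $2$. In a frozen gated head, each product layer at most doubles the degree, so all features and gate arguments have degree at most $2^L$. By Theorem 4.1, every row of $J_h(z)$ is a combination of gradients at $z$ of invariant polynomials of degree at most $D$. This proves the kernel statement and the upper bounds.

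Every polynomial $P$ of degree at most $2$ is the inner product of an affine query and an affine key. An attention unit with this key and the zero key, and with values $1$ and $0$, outputs $1/(1+e^{-P})$. Using one unit for each member of a basis of invariants of degree at most $2$ attains $\tau_2$.

Finally, $\sigma(u)v-\sigma(-u)v=uv$. Hence $L$ product layers compute every polynomial map of degree at most $2^L$, and attain $\tau_{2^L}$. ∎

### B.7 Proof of Proposition 5.1 (Stability)

*Proof.* We use the Łojasiewicz inequality (Bierstone and Milman, 1988, Theorem 6.4) in the following form. Let $f_1,f_2$ be real-analytic near a compact semialgebraic set, and suppose that on this set $f_2$ vanishes wherever $f_1$ does. Then $|f_2|\le C|f_1|^\beta$ on the set, for some $C,\beta>0$.

Take the product of the parameter box with $\mathbb B$. Let $f_1=\epsilon(h)^2$, and let $f_2$ be the $(c+1)$-th elementary symmetric function of the eigenvalues of $G(z)$. Both are analytic in the weights and in $z$. If $f_1=0$, then $h$ is invariant, so $\operatorname{rank}G(z)\le c$ and $f_2=0$. The claim follows from $f_2\ge\lambda_{c+1}(G(z))^{c+1}$. ∎

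### B.8 Proof of Theorem 5.2 (Price of Orbit Compression)

*Proof.* By homogeneity, take $B=1$. The parameters $\phi=(a,w)$ then range over a compact semialgebraic set, and $\epsilon=\epsilon(h)$ is bounded. Identify $\mathbb R^2$ with $\mathbb C$, and put

$$x_j=w_j^2,\qquad M_{k,l}=\sum_ja_jx_j^k|x_j|^l .$$

**Noninvariant moments are small.** Let $c(\phi)$ be a fixed Taylor coefficient of $h-\bar h$ at $z=0$. We claim that $|c|\le C\epsilon$. If $\epsilon=0$, then $c=0$. So if the claim fails, the semianalytic set $\{(\phi,\lambda):0<\epsilon^2\le\lambda|c|^2\}$ has a point $(\phi_0,0)$ in its closure.

By the curve selection lemma (Łojasiewicz, 1965), an analytic arc $(\phi(s),\lambda(s))$ starts at this point and lies in the set for $s>0$. Along it, write $h-\bar h=s^\nu H(s,z)$ with $H$ analytic and $H(0,\cdot)\not\equiv0$. Then $\epsilon\asymp s^\nu$ and $c=O(s^\nu)$. This contradicts $\lambda(s)\to0$.

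For both activations, $\sigma(u)=u/2+\sum_{j\ge1}\psi_ju^{2j}$ near $0$, with every $\psi_j\ne0$. Since $w\cdot z=(w\bar z+\bar wz)/2$, the coefficient of $\bar z^{2k+l}z^l$ in $h$ is a fixed nonzero multiple of $M_{k,l}$ when $k+l\ge1$. For $k\ge1$, this monomial does not occur in $\bar h$. Hence

$$|M_{k,l}|\le C\epsilon\qquad(1\le k\le n,\ 0\le l\le n).\tag{4}$$

**Invariant moments are small.** Fix $1\le l\le n$ and $0<\delta\le1$, and let $J=\{j:|x_j|>\delta\}$. If $J$ is empty, then $|M_{0,l}|\le\delta$. Otherwise, say $1\in J$, and consider

$$T(x)=|x|^{l-1}\Big(|x|-\frac{|x_1|}{x_1}x\Big)\prod_{j\in J\setminus\{1\}}\Big(1-\frac x{x_j}\Big).$$

It vanishes at $x_j$ for $j\in J$, and $|T(x_j)|\le2^n\delta$ for $j\notin J$. Moreover, $T(x)-|x|^l$ is a combination of the monomials $x^k|x|^{l'}$ covered by (4), with coefficients of total size at most $2^n\delta^{1-n}$. Summing against the $a_j$ gives

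$$|M_{0,l}|\le2^n\delta+C\epsilon\,\delta^{1-n}.$$

Take $\delta=\min(1,\epsilon^{1/n})$, or let $\delta\to0$ if $\epsilon=0$. We obtain $|M_{0,l}|\le C\epsilon^{1/n}$.

**The signal is small.** We have $\bar h(z)=\sum_ja_j\chi(|x_j||z|^2)$, where

$$\chi(s)=\frac1{2\pi}\int_0^{2\pi}\sigma(\sqrt s\cos\xi)\,d\xi$$

is analytic on $[0,\infty)$ and $\chi(0)=0$. For $|z|\le1$, the first $n$ derivatives of $s\mapsto\chi(s|z|^2)/s$ are uniformly bounded on $[0,R^2]$. By Newton's formula, its interpolating polynomial at the distinct values $|x_j|$ has degree less than $n$ and uniformly bounded coefficients. Therefore

$$|\bar h(z)|\le C\max_{1\le l\le n}|M_{0,l}|\le C\epsilon^{1/n},$$

which proves the inequality.

**Sharpness.** Let $n\ge3$ be odd. Take $a_j=B/n$ and $w_j=r\,e^{2\pi ij/n}$, and let $r\to0$. The linear term of $h$ vanishes, $M_{k,l}=0$ for $1\le k<n$, and $M_{n,0}=Br^{2n}$. Hence $S(h)\asymp Br^2$ and $\epsilon(h)\asymp Br^{2n}$, so $S(h)^n\asymp B^{n-1}\epsilon(h)$. ∎
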